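\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Unf}{\mathcal{U}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hg}{\widehat g}
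\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Trade-offs between Risk, Size and Demographic Parity\\ in Set-Valued Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair set-valued classifier must contain the true label often, output $\beta$ of the $K$ labels on average, and select each label equally often in each of $m$ sensitive groups. Cohen, Denis and Hebiri post-process a score with $N$ unlabeled points. They bound both constraint violations by $CK/\sqrt N$, and the excess risk up to an unspecified function of $K$ and $m$. We determine the optimal order of all three quantities, up to universal constants, for $2\le\beta\le K/2$. The minimax excess risk of post-processing is $\sqrt{Km/(\beta N)}$. When an excess risk $\eps$ above this level is allowed, the smallest size error is $\sqrt{\beta\min\{K,\beta/\eps\}/N}$ and the smallest unfairness is $\sqrt{\log(m\beta)/(N\max\{\pi_{\min},\eps/m\})}$, where $\pi_{\min}$ is the mass of the rarest group. One procedure attains these rates simultaneously. It needs no assumption on the distribution and runs in time $O(KN\log(KN))$. In particular, at the minimax excess risk, the best relative size error that can be guaranteed for all $K$ is of order $N^{-1/3}$ for fixed $m$.
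\end{abstract}

\section{Introduction}

When there are many classes and several are plausible for the same input, a short list of labels is more useful than a single guess. \citet{DH17} formalize this by minimizing the probability of missing the true label under a budget $\beta$ on the expected length of the list. If the inputs describe people, one may also require each label to be listed at the same rate in all sensitive groups. This is the demographic parity (DP) constraint for set-valued classifiers introduced by \citet{CDH25}.

Those authors describe the optimal classifier and estimate it by post-processing a score with $N$ unlabeled observations. Their Theorem~3.1 bounds the expected unfairness and the expected size error by $CK/\sqrt N$. Their Theorem~3.2 bounds a Lagrangian excess risk by $C_{K,m}(N^{-1/2}+\|\widehat p-p\|_\infty)$, where $m$ is the number of groups and $\widehat p$ estimates the class probabilities $p$. The unfairness bound is informative only if $N\gg K^2$, although set-valued prediction is most useful for large $K$. The bounds also leave open the role of $\beta$, and whether the three criteria compete. This paper answers these questions with matching upper and lower bounds.

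\subsection{Related Work}

Without fairness, \citet{DH17} obtain rates that are linear in $K$ and ask whether this dependence is optimal. \citet{CDH19} give a minimax analysis under smoothness and margin conditions, with constants that may depend on $K$.

For single-label prediction under DP, post-processing is analyzed by \citet{DEHH24} and \citet{XYZ23}. The latter reduce the problem to the choice of a common output distribution and bound the effect of an inexact score in $L^1$. We use set-valued versions of both ideas. Minimax rates for fair binary classification are due to \citet{ZCD24}. More recently, \citet{CHT25} gave finite-sample guarantees for randomized classifiers under general linear constraints, and discussed an extension to set-valued outputs. The closest work remains \citet{CDH25}, whose problem and performance criteria we keep. We know of no earlier lower bound for that problem.

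Several of our tools are borrowed. Calibration by randomized ranks comes from conformal prediction \citep{VGS05}, and \citet{CS22} use it to obtain exact DP, on average over the sample, in regression. That a maximum of deviations can be bounded independently of the dimension when the means are summable is the theme of local Glivenko--Cantelli theory \citep{CK23,BV23}. The lower bounds rely on the methods of Le Cam and Assouad and on the $\chi^2$ bound for mixtures; see \citet{Tsy09}.

\subsection{Main contributions}

The table compares the guarantees for $\beta\ge1$, omitting the error of the score. The parameter $\eps\in[0,1]$ is chosen by the user, and the last column hides only universal constants.

\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\toprule
& \citet{CDH25} & This paper\\
\midrule
Excess risk & $C_{K,m}/\sqrt N$ & $\sqrt{Km/(\beta N)}+\eps$\\
Size error & $CK/\sqrt N$ & $\sqrt{\beta\min\{K,\beta/\eps\}/N}$\\
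Unfairness & $CK/\sqrt N$ & $\sqrt{\log(em\beta)/(N\max\{\pi_{\min},\eps/m\})}$\\
\bottomrule
\end{tabular}
\end{center}

{\bf i)} We give a procedure with these guarantees for every distribution (Theorem~\ref{thm:upper}). The risk bound holds for both the Lagrangian and the ordinary excess risk, and the procedure is computed exactly by sorting.
{\bf ii)} We prove that all three rates are optimal for $2\le\beta\le K/2$, including the logarithm and the dependence on $\eps$ (Theorem~\ref{thm:lower}).
{\bf iii)} We deduce two nonstandard rates. At the minimax excess risk, the relative size error is of order $N^{-1/3}$ for the worst $K$, and the unfairness is of order $N^{-1/4}$ for the worst group proportions. The latter shows that the constants in the middle column cannot all be independent of $\pi_{\min}$.

\subsection{Paper Outline}

Section~\ref{sec:framework} states the problem and rewrites it as an allocation of the size budget among the labels. Section~\ref{sec:procedure} gives the procedure and its guarantees, and Section~\ref{sec:lower} the lower bounds. All proofs are in the appendix.

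\section{General Framework}\label{sec:framework}

We define the three criteria in Section~\ref{sec:setting} and describe the optimal classifier in Section~\ref{sec:oracle}.

\subsection{Statistical setting}\label{sec:setting}

Let $K,m\ge2$ and $0<\beta<K$. The triple $(X,S,Y)$ takes values in $\X\times[m]\times[K]$. Write $\pi_s=\Prob(S=s)>0$, $\pi_{\min}=\min_s\pi_s$ and $p_k(x,s)=\Prob(Y=k\mid X=x,S=s)$. The symbols $\Prob_s,\E_s$ refer to the law of $(X,S)$ given $S=s$, and we often omit the argument $(X,S)$. From now on $c,C$ denote positive universal constants.

A possibly randomized set-valued classifier is described by a measurable map $g:\X\times[m]\to[0,1]^K$, where $g_k(x,s)$ is the probability that label $k$ is output. A deterministic classifier $\Gamma$ corresponds to $g_k=\ind{k\in\Gamma}$. With $a_{k,s}(g)=\E_sg_k$, the risk, expected size and unfairness are
\[
R(g)=\E\sum_kp_k(1-g_k),\qquad \T(g)=\sum_{k,s}\pi_sa_{k,s}(g),\qquad \Unf(g)=\max_{k,s,s'}|a_{k,s}(g)-a_{k,s'}(g)| .
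\]
We call $g$ \emph{feasible} if $\Unf(g)=0$ and $\T(g)\le\beta$. Let $R^*$ be the infimum of $R$ over feasible classifiers.

\subsection{Optimal Predictor}\label{sec:oracle}

A \emph{score} is a measurable map $w:\X\times[m]\to[0,1]^K$ with $\sum_kw_k\le1$. Let $\Bcal=\{b\in[0,1]^K:\sum_kb_k=\beta\}$. For $b\in[0,\infty)^K$, put
\begin{equation}\label{eq:rho}
\ell^w_s(b)=\sum_k\int_0^1\big(\Prob_s(w_k>u)-b_k\big)_+\,du,\qquad \rho^w(b)=\sum_s\pi_s\ell_s^w(b).
\end{equation}

\begin{proposition}[Budget allocation]\label{prop:alloc}
For every score $w$,
\[
\min_{g\ \mathrm{feasible}}\E\sum_kw_k(1-g_k)=\min_{b\in\Bcal}\rho^w(b).
\]
In particular $R^*=\min_{\Bcal}\rho^p$.
\end{proposition}

An optimal classifier gives label $k$, in each group, to the fraction $b_k$ of individuals with the largest $p_k$. This quantile form appears in \citet[Proposition~2.5]{CDH25} under a density assumption. Proposition~\ref{prop:alloc} identifies $b$ as the solution of a separable convex problem.

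\paragraph*{Risk measure.}
Let $\Delta$ be the set of $(\lambda,t)\in[0,\infty)\times\mathbb R^{K\times m}$ such that $\sum_s\pi_st_{k,s}=\lambda$ for every $k$. In the notation of \citet{CDH25}, $t_{k,s}=\lambda+\gamma_{k,s}/\pi_s$. Their dual objective and Lagrangian risk are
\[
H(\lambda,t)=\lambda\beta+\sum_{k,s}\pi_s\E_s(p_k-t_{k,s})_+,\qquad
\Rcal_{\lambda,t}(g)=R(g)+\sum_{k,s}\pi_st_{k,s}a_{k,s}(g)-\lambda\beta .
\]
The function $H$ is continuous. It is coercive on $\Delta$ because $H\ge\lambda\beta+\sum_{k,s}\pi_s(-t_{k,s})_+$. For each distribution we fix a minimizer $(\lambda^*,t^*)$; our results hold whichever is chosen. The \emph{excess risk} is
\[
\Exc(g)=\Rcal_{\lambda^*,t^*}(g)-R^*,
\]
and we call $R(g)-R^*$ the \emph{ordinary} excess risk. Define also
\begin{equation}\label{eq:Phi}
\Phi_t(g)=\sum_{k,s}\pi_s\E_s\big[(p_k-t_{k,s})_+(1-g_k)+(t_{k,s}-p_k)_+g_k\big]\ge0 .
\end{equation}
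A \emph{certificate} is a triple $(\lambda,t,g^*)$ with $(\lambda,t)\in\Delta$, $\Unf(g^*)=0$, $\T(g^*)=\beta$ and $\Phi_t(g^*)=0$. The last condition says that $g^*_k(\cdot,s)$ thresholds $p_k$ at $t_{k,s}$, with arbitrary values at ties. A pair $(k,s)$ is \emph{pinned} if $\Prob_s(0<g_k^*<1)>0$. The following is a form of complementary slackness.

\begin{proposition}\label{prop:cert}
If $(\lambda,t,g^*)$ is a certificate, then $R(g^*)=R^*$ and $(\lambda,t)$ minimizes $H$ on $\Delta$. Every minimizer $(\lambda',t')$ satisfies $\Rcal_{\lambda',t'}(g)-R^*=\Phi_{t'}(g)$ for all $g$, and $t'_{k,s}=t_{k,s}$ for all pinned pairs.
\end{proposition}

\begin{assumption}[Continuity]\label{ass:cont}
For all $k$ and $s$, the law of $p_k$ under $\Prob_s$ has no atom.
\end{assumption}

Under Assumption~\ref{ass:cont}, the rule that thresholds $p$ at $t^*$ is fair and has size $\beta$ \citep[Theorem~2.2 and Proposition~2.3]{CDH25}. It thus provides a certificate, and $\Exc$ is exactly the quantity bounded in their Theorem~3.2. Our upper bounds do not use Assumption~\ref{ass:cont}, and our lower bounds hold even under it.

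\section{Data-Driven Procedure}\label{sec:procedure}

The procedure, given in Section~\ref{sec:algo}, learns the allocation $b$ on one half of the sample and enforces it on the other. Its guarantees are in Section~\ref{sec:rates}.

\subsection{Procedure}\label{sec:algo}

We are given a score $q$ and $N\ge2$ independent copies of $(X,S)$. The score is trained on separate data and is treated as fixed. Its quality is measured by
\[
\err(q)=\min\Big\{\E\sum_k|q_k-p_k|,\ \ 2\beta\sup_{x,s,k}|q_k(x,s)-p_k(x,s)|\Big\}.
\]
Any real-valued estimator $\widetilde p$ yields a score $q_k=(\widetilde p_k-\tau)_+$, where $\tau=\tau(x,s)\ge0$ is the least number for which $\sum_kq_k\le1$. This at most doubles either error, because $\tau\le\max_k|\widetilde p_k-p_k|$ and $\|q-\widetilde p_+\|_1\le\|\widetilde p-p\|_1$ pointwise.

Fix $\eps\in[0,1]$, read $\beta/0$ as $\infty$, and set
\[
\nu=\lfloor N/2\rfloor,\qquad \eps_N=\sqrt{\frac{Km}{(\beta\vee1)N}},\qquad \eta=\min\Big\{1,\frac{\eps_N}{\beta\wedge1}\Big\}.
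\]
Take two disjoint subsamples of size $\nu$.

\medskip\noindent\textbf{Step 1: Remove small scores.} Put $w_k=q_k\ind{q_k\ge\eps/\beta}$. At every point, at most $M=\min\{K,\beta/\eps\}$ coordinates of $w$ are nonzero.

\medskip\noindent\textbf{Step 2: Allocate the budget.} Let $N_s$ be the size of group $s$ in the first subsample, and $\widehat\pi_s=N_s/\nu$. For $N_s>0$, let $\widehat\ell_s$ be $\ell_s^w$ with $\Prob_s$ replaced by the empirical law of these $N_s$ points. Put $\widehat\rho=\sum_{s:N_s>0}\widehat\pi_s\widehat\ell_s$ and compute
\[
\widehat b\in\arg\min_{\Bcal}\widehat\rho,\qquad b_k=(1-\eta)\widehat b_k+\eta\beta/K .
\]

\noindent\textbf{Step 3: Calibrate by ranks.} For a function $f$, a level $v\in[0,1]$ and points $x_1,\dots,x_n$, define
\begin{equation}\label{eq:rank}
\varphi_{f,v}(x;x_1,\dots,x_n)=\clip\left(\frac{(n+1)v-\#\{i:f(x_i)>f(x)\}}{1+\#\{i:f(x_i)=f(x)\}}\right),
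\end{equation}
where $\clip(y)=\min\{1,y_+\}$. Let $X_{s,1},\dots,X_{s,n_s}$ be the points of group $s$ in the second subsample. Call $s$ \emph{active} if $n_s+1\ge\eps\nu/m$. The output is
\[
\hg_k(x,s)=\begin{cases}\varphi_{w_k(\cdot,s),\,b_k}(x;X_{s,1},\dots,X_{s,n_s})&\text{if $s$ is active},\\ b_k&\text{otherwise.}\end{cases}
\]

Step~1 limits the number of labels that one calibration point can influence, which stabilizes the size. The shrinkage in Step~2 reserves some budget for every label and absorbs the sampling error.

\paragraph*{Computational considerations.}
The objective $\widehat\rho$ is a sum over $k$ of convex piecewise linear functions of the $k$th coordinate, with breakpoints among the numbers $j/N_s$. Away from these, the slope of the $k$th function at $v$ is $-\sum_s\widehat\pi_sw_{k,s}^{(\lceil N_sv\rceil)}$, where $w_{k,s}^{(j)}$ is the $j$th largest value of $w_k$ in group $s$. To find $\widehat b$, sort the at most $K\nu$ pieces by increasing slope, breaking ties from left to right, and fill them until their total length is $\beta$. Given the scores, training takes $O(KN\log(KN))$ operations and needs no iterative solver. The two-step method of \citet[Section~4]{CDH25} also avoids a solver, but in general it does not target the optimal classifier.

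\subsection{Rates of Convergence}\label{sec:rates}

Write $\Lambda=\log(em(\beta\vee1))$.

\begin{theorem}[Risk, size and fairness controls]\label{thm:upper}
For every distribution, every score $q$, every $\beta\in(0,K)$ and every $\eps\in[0,1]$, the classifier $\hg$ is valid on average: $\E\T(\hg)=\beta$, and $\E a_{k,s}(\hg)$ does not depend on $s$. Moreover,
\begin{align}
\E\,\Exc(\hg)=\E R(\hg)-R^*&\le 8\eps_N+2\eps+\err(q),\label{eq:up-risk}\\
\E|\T(\hg)-\beta|&\le3\sqrt{\frac{\beta\min\{K,\beta/\eps\}}{N}},\label{eq:up-size}\\
\E\,\Unf(\hg)&\le C\sqrt{\frac{\Lambda}{N\max\{\pi_{\min},\eps/m\}}} .\label{eq:up-fair}
\end{align}
\end{theorem}

Take $\eps=0$ and a fixed law of $S$. The factor $K$ in Theorem~3.1 of \citet{CDH25} then becomes $\sqrt{K\beta}$ for the size and $\sqrt{\log(e(\beta\vee1))}$ for the unfairness. The factor of $N^{-1/2}$ in their Theorem~3.2 becomes $8\sqrt{Km/(\beta\vee1)}$, so that the effective number of classes is $K/\beta$. The score need only be accurate in $L^1$.

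A positive $\eps$ can improve the constraints further without changing the order of the risk. Let $\beta\ge1$ and $\eps=\eps_N\le1$. Since $\min\{K/\beta,1/\eps_N\}\le(K/\beta)^{1/3}\eps_N^{-2/3}=(N/m)^{1/3}$, we get
\begin{equation}\label{eq:third}
\E\,\Exc(\hg)\le10\eps_N+\err(q),\qquad \E\left|\frac{\T(\hg)}\beta-1\right|\le3\,m^{-1/6}N^{-1/3}.
\end{equation}

\begin{remark}
Inactive groups receive predictions that ignore $x$, which may be unacceptable in practice. If every group is declared active, the same proof gives \eqref{eq:up-risk} and \eqref{eq:up-size} unchanged, and \eqref{eq:up-fair} with $\pi_{\min}$ in place of the maximum.
\end{remark}

\section{Lower bounds: the optimal trade-off}\label{sec:lower}

We now show that the three rates cannot be improved, even if the class probabilities are known.

\subsection{Description of the model}

Let $\X=\mathbb R^d$ for any $d\ge1$. For $\pi_0\in[0,1/m]$, let $\Pcal(\pi_0)$ be the set of distributions that satisfy Assumption~\ref{ass:cont} and $\pi_{\min}\ge\pi_0$. A \emph{procedure} receives $p$, $(\pi_s)_s$ and $N$ independent observations, with or without labels. It may use external randomness, and it returns a classifier $\hg$.

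The constant classifier $g_k=\beta/K$ meets both constraints exactly, so a lower bound on the violations must assume some accuracy. We consider two requirements, each imposed for all distributions in $\Pcal(\pi_0)$:
\[
\text{(A)}\quad\E\,\Exc(\hg)\le\eps;\qquad\qquad
\text{(B)}\quad\E R(\hg)\le R^*+\eps\ \text{ and }\ \E\T(\hg)\le(1+\eps)\beta .
\]
They coincide for procedures that are valid on average.

\subsection{Statistical limits}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $2\le\beta\le K/2$, $m\ge2$, $\pi_0\in[0,1/m]$ and $0<\eps\le1/1600$.
\begin{enumerate}
\item[(i)] If some procedure satisfies {\rm(A)}, then $\eps\ge c\sqrt{Km/(\beta N)}$.
\item[(ii)] Every procedure satisfying {\rm(A)} or {\rm(B)} has
\[
\sup_{\Pcal(\pi_0)}\E|\T(\hg)-\beta|\ge c\min\left\{\beta,\sqrt{\frac{\beta\min\{K,\beta/\eps\}}N}\right\}.
\]
\item[(iii)] Every procedure satisfying {\rm(A)} or {\rm(B)} has
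\[
\sup_{\Pcal(\pi_0)}\E\,\Unf(\hg)\ge c\min\left\{1,\sqrt{\frac{\Lambda}{N\max\{\pi_0,\eps/m\}}}\right\}.
\]
\end{enumerate}
\end{theorem}

If $\eps\ge10\eps_N$, the procedure of Section~\ref{sec:algo} with $q=p$ and parameter $\eps/10$ satisfies both (A) and (B). Since $\Unf\le1$ and $\sqrt{\beta K/N}\le\beta\eps_N$, the two theorems give the following.

\begin{corollary}[Optimal trade-off]\label{cor:frontier}
Let $2\le\beta\le K/2$ and $10\eps_N\le\eps\le1/1600$. Among procedures satisfying {\rm(A)}, the smallest worst-case expected size error and the smallest worst-case expected unfairness are, up to universal constants,
\[
\sqrt{\frac{\beta\min\{K,\beta/\eps\}}N}\qquad\text{and}\qquad\min\left\{1,\sqrt{\frac{\log(m\beta)}{N\max\{\pi_0,\eps/m\}}}\right\}.
\]
One procedure attains both. The same holds with {\rm(B)} in place of {\rm(A)}.
\end{corollary}

Thus each constraint competes with the risk, but the two constraints do not compete with each other. Taking $\eps=10\eps_N$ and $K/\beta\asymp(N/m)^{1/3}$, with $N/m$ large, shows that the size bound in \eqref{eq:third} is sharp.

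\begin{remark}[Rare groups]
Fix $K,\beta,m$ as above and let $\pi_0=0$. By (iii), a procedure whose excess risk is $O(N^{-1/2})$ uniformly in the distribution has worst-case unfairness at least of order $N^{-1/4}$. By Theorem~\ref{thm:upper}, this order is attained. The constants in Theorems~3.1 and~3.2 of \citet{CDH25} are stated without dependence on $(\pi_s)_s$. At least one of them must therefore be read as depending on $\pi_{\min}$, which is consistent with the use of the smallest group size in their proofs.
\end{remark}

\section{Conclusion}

For $2\le\beta\le K/2$, we have determined the distribution-free cost of fair set-valued post-processing in $N$, $K$, $\beta$, $m$, $\pi_{\min}$ and the tolerated excess risk. The upper bounds hold for every $\beta\in(0,K)$, but we do not claim that they are sharp outside that range. They concern the procedure of Section~\ref{sec:algo}, not the plug-in rule of \citet{CDH25}. We have not studied the optimality of the term $\err(q)$, or faster rates under margin conditions.

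\begin{thebibliography}{99}
\bibitem[Blanchard and Vor\'a\v{c}ek(2023)]{BV23} M.~Blanchard and V.~Vor\'a\v{c}ek. Tight bounds for local Glivenko--Cantelli. arXiv:2308.01896, 2023.
\bibitem[Chzhen et~al.(2019)]{CDH19} E.~Chzhen, C.~Denis and M.~Hebiri. Minimax semi-supervised confidence sets for multi-class classification. arXiv:1904.12527, 2019.
\bibitem[Chzhen et~al.(2025)]{CHT25} E.~Chzhen, M.~Hebiri and G.~Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.
\bibitem[Chzhen and Schreuder(2022)]{CS22} E.~Chzhen and N.~Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Annals of Statistics}, 50, 2022.
\bibitem[Cohen and Kontorovich(2023)]{CK23} D.~Cohen and A.~Kontorovich. Local Glivenko--Cantelli. \emph{COLT}, 2023. arXiv:2209.04054.
\bibitem[Cohen et~al.(2025)]{CDH25} E.~H. Cohen, C.~Denis and M.~Hebiri. Set to be fair: demographic parity constraints for set-valued classification. arXiv:2510.04926, 2025.
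\bibitem[Denis et~al.(2024)]{DEHH24} C.~Denis, R.~Elie, M.~Hebiri and F.~Hu. Fairness guarantees in multi-class classification with demographic parity. \emph{Journal of Machine Learning Research}, 25, 2024.
\bibitem[Denis and Hebiri(2017)]{DH17} C.~Denis and M.~Hebiri. Confidence sets with expected sizes for multiclass classification. \emph{Journal of Machine Learning Research}, 18, 2017.
\bibitem[Tsybakov(2009)]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vovk et~al.(2005)]{VGS05} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Xian et~al.(2023)]{XYZ23} R.~Xian, L.~Yin and H.~Zhao. Fair and optimal classification via post-processing. \emph{ICML}, 2023. arXiv:2211.01528.
\bibitem[Zeng et~al.(2024)]{ZCD24} X.~Zeng, G.~Cheng and E.~Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216, 2024.
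\end{thebibliography}

\appendix
\bigskip
\begin{center}{\Large\textbf{Appendix}}\end{center}

Appendix~\ref{app:tech} collects standard inequalities and analyzes the rank rule. The remaining appendices prove the results of Sections~\ref{sec:framework}, \ref{sec:procedure} and~\ref{sec:lower} in turn.

\section{Technical Results}\label{app:tech}

We use the following standard facts.
\begin{itemize}
\item If $Z$ is binomial with parameters $(\nu,\pi)$, then $\E(Z+1)^{-1}\le((\nu+1)\pi)^{-1}$ and $\Prob(Z<\nu\pi/2)\le e^{-\nu\pi/8}$.
\item (Dvoretzky--Kiefer--Wolfowitz.) The empirical distribution function of $n$ i.i.d.\ variables satisfies $\Prob(\|F_n-F\|_\infty>y)\le2e^{-2ny^2}$.
\item (Efron--Stein.) Let $A$ be a symmetric function of $n$ i.i.d.\ variables, and let $A'$ be its value when the first variable is replaced by an independent copy. Then $\Var A\le\frac n2\E(A-A')^2$.
\item Total variation satisfies $\mathrm{TV}(Q,P)\le\frac12\sqrt{\chi^2(Q\|P)}$. By Pinsker's inequality,
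\begin{equation}\label{eq:pinsker}
\mathrm{TV}(Q^{\otimes N},P^{\otimes N})\le\sqrt{N\chi^2(Q\|P)/2}.
\end{equation}
\end{itemize}

\begin{lemma}[Rank rule]\label{lem:rank}
Let $n\ge0$, let $X_0,X_1,\dots,X_n$ be i.i.d., and fix $f:\X\to[0,1]$ and $v\in[0,1]$. Put $\varphi=\varphi_{f,v}(X_0;X_1,\dots,X_n)$ and $a=\E[\varphi\mid X_1,\dots,X_n]$.
\begin{enumerate}
\item[(a)] $\E a=v$.
\item[(b)] For all $\kappa\ge3$, $\E|a-v|^\kappa\le v\,(C\kappa/(n+1))^{\kappa/2}$.
\item[(c)] If $n\ge1$ and $a'$ is obtained by replacing $X_1$ with an independent copy $X_1'$, then $\E(a-a')^2\le4v/(n+1)^2$. Also $a=a'$ whenever $f(X_1)=f(X_1')$.
\item[(d)] With $G(u)=\frac1{n+1}\sum_{i=0}^n\ind{f(X_i)>u}$, we have $\E[f(X_0)(1-\varphi)]=\E\int_0^1(G(u)-v)_+du$.
\end{enumerate}
\end{lemma}

\begin{proof}
Attach independent uniform variables $U_i$ to the points, and order the pairs $(f(X_i),U_i)$ lexicographically. Let $r_i\in\{0,\dots,n\}$ be the number of pairs larger than the $i$th. Write $n_>$ and $n_=$ for the two counts in \eqref{eq:rank}. Given $X_0,\dots,X_n$, the rank $r_0$ is uniform on $\{n_>,\dots,n_>+n_=\}$. The identity
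\begin{equation}\label{eq:clipsum}
\sum_{i=0}^{l-1}\clip(y-i)=\min\{l,y_+\}
\end{equation}
therefore gives $\varphi=\E[\clip((n+1)v-r_0)\mid X_0,\dots,X_n]$.

Write $(n+1)v=j_0+\theta$, with $j_0\in\{0,\dots,n\}$ and $\theta\in[0,1]$. Then
\[
\clip((n+1)v-r_0)=(1-\theta)\ind{r_0<j_0}+\theta\ind{r_0<j_0+1}.
\]
For $i\ge1$, let $V_i$ be the conditional probability, given $(X_i,U_i)$, that pair $0$ is larger than pair $i$. By the randomized probability integral transform, the $V_i$ are i.i.d.\ uniform. Denote their increasing order statistics by $V_{(j)}$, with $V_{(0)}=0$ and $V_{(n+1)}=1$. Given $(X_i,U_i)_{i\ge1}$, the event $\{r_0<j\}$ has probability $V_{(j)}$. Hence
\begin{equation}\label{eq:repr}
a=\E\big[(1-\theta)V_{(j_0)}+\theta V_{(j_0+1)}\mid X_1,\dots,X_n\big].
\end{equation}
This proves (a), since $\E V_{(j)}=j/(n+1)$.

The bounds in (b) and (c) are linear in $v$. By \eqref{eq:repr} and Jensen's inequality, it suffices to prove them with $V_{(j)}$ in place of $a$ and $j/(n+1)$ in place of $v$. The cases $j=0$ and $j=n+1$ are trivial, so let $1\le j\le n$.

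For (b), put $Z=V_{(j)}-j/(n+1)$ and $l=n+1-j$. The variable $V_{(j)}$ has the Beta$(j,l)$ law. Thus $\E Z^2\le j/(n+1)^2$, and
\[
\frac{\E Z^4}{(\E Z^2)^2}=3+6\,\frac{(j-l)^2(j+l+1)-jl(j+l+2)}{jl(j+l+2)(j+l+3)}\le9,
\]
because $|j-l|\le\min\{jl,j+l\}$. Moreover $|Z|\le\|F_n-F\|_\infty+1/(n+1)$ for the uniform sample. Integrating the Dvoretzky--Kiefer--Wolfowitz bound gives $\E|Z|^y\le(Cy/(n+1))^{y/2}$ for $y\ge2$. By Cauchy--Schwarz, enlarging $C$,
\[
\E|Z|^\kappa\le(\E Z^4)^{1/2}(\E|Z|^{2\kappa-4})^{1/2}\le\frac{3j}{(n+1)^2}\Big(\frac{C\kappa}{n+1}\Big)^{\kappa/2-1}\le\frac j{n+1}\Big(\frac{C\kappa}{n+1}\Big)^{\kappa/2}.
\]

For (c), pool $V_1,\dots,V_n$ with the replacement $V_1'$. The two $j$th order statistics differ only if exactly one of $V_1,V_1'$ is among the $j$ smallest pooled values. This event has probability at most $2j/(n+1)$ and is independent of the pooled order statistics. On it, the difference is the gap between the $j$th and $(j+1)$th pooled values, whose second moment is $2/((n+2)(n+3))$. The bound follows. The last assertion of (c) is clear from \eqref{eq:rank}.

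For (d), exchangeability gives
\[
\E[f(X_0)(1-\varphi)]=\E\int_0^1\frac1{n+1}\sum_{i=0}^n\ind{f(X_i)>u}\big(1-\clip((n+1)v-r_i)\big)\,du .
\]
The points with $f(X_i)>u$ have ranks $0,\dots,(n+1)G(u)-1$. By \eqref{eq:clipsum}, the integrand is $(G(u)-v)_+$.
\end{proof}

\section{Proofs for Section~\ref{sec:framework}}

\begin{proof}[Proof of Proposition~\ref{prop:alloc}]
If $g$ is feasible, there is $b\in\Bcal$ with $a_{k,s}(g)\le b_k$ for all $k,s$. Then
\[
\E_s[w_k(1-g_k)]=\int_0^1\E_s\big[\ind{w_k>u}(1-g_k)\big]du\ge\int_0^1\big(\Prob_s(w_k>u)-b_k\big)_+du .
\]
Conversely, given $b\in\Bcal$, let $g_k(\cdot,s)$ threshold $w_k$, randomizing at the threshold so that $a_{k,s}(g)=b_k$. This classifier is feasible. For each $u$, either $g_k=1$ on $\{w_k>u\}$ or $g_k=0$ off this set, so equality holds above. Sum over $k,s$ with weights $\pi_s$. The minimum over $\Bcal$ exists by compactness.
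\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Since $y_+-yg_k=y_+(1-g_k)+(-y)_+g_k$, every $(\lambda',t')\in\Delta$ and every $g$ satisfy
\begin{equation}\label{eq:dual}
\Rcal_{\lambda',t'}(g)=1-H(\lambda',t')+\Phi_{t'}(g).
\end{equation}
If $\Unf(g)=0$, we also have $\Rcal_{\lambda',t'}(g)=R(g)+\lambda'(\T(g)-\beta)$. Hence $R(g)\ge1-H(\lambda,t)$ for feasible $g$, with equality at $g^*$. So $R(g^*)=R^*$.

Applying \eqref{eq:dual} to $g^*$ gives $H(\lambda',t')=1-R^*+\Phi_{t'}(g^*)$. Thus $\min H=1-R^*$, and the minimizers are the points with $\Phi_{t'}(g^*)=0$. For them, \eqref{eq:dual} is the claimed identity. Finally, $\Phi_t(g^*)=\Phi_{t'}(g^*)=0$ forces $t_{k,s}=p_k=t'_{k,s}$, $\Prob_s$-almost surely on $\{0<g^*_k<1\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:procedure}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Fcal$ be generated by the first subsample and the sensitive attributes of the second. Given $\Fcal$, the vector $b\in\Bcal$, the counts $n_s$ and the set of active groups are fixed, and the calibration points are independent with their group laws. Write $a_{k,s}=a_{k,s}(\hg)$. We use $\nu\ge N/3$ and $\nu+1\ge N/2$.

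\paragraph*{Validity on average.}
We have $\E[a_{k,s}\mid\Fcal]=b_k$ for all $k,s$, by Lemma~\ref{lem:rank}(a) for active groups and by definition for the others. This proves the first assertion. It also gives $\E\sum_{k,s}\pi_st^*_{k,s}a_{k,s}=\lambda^*\beta$, which is the equality in \eqref{eq:up-risk}.

\paragraph*{Size bound.}
Fix an active group with $n_s\ge1$, and replace one of its calibration points by an independent copy. By Lemma~\ref{lem:rank}(c), $a_{k,s}$ can change only if $w_k$ is nonzero at the old or the new point. At most $2M$ labels are concerned, so
\[
\Big(\sum_k(a_{k,s}-a_{k,s}')\Big)^2\le2M\sum_k(a_{k,s}-a'_{k,s})^2 .
\]
The Efron--Stein inequality and Lemma~\ref{lem:rank}(c) give
\[
\Var\Big(\sum_ka_{k,s}\Bigm|\Fcal\Big)\le\frac{n_s}2\cdot2M\cdot\frac{4\beta}{(n_s+1)^2}\le\frac{4M\beta}{n_s+1}.
\]
For the other groups this variance is zero. The groups are conditionally independent and $\E[\T(\hg)\mid\Fcal]=\beta$. Therefore
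\[
\E(\T(\hg)-\beta)^2\le4M\beta\sum_s\pi_s^2\,\E\frac1{n_s+1}\le\frac{4M\beta}{\nu+1}\le\frac{8M\beta}N,
\]
which implies \eqref{eq:up-size}.

\paragraph*{Unfairness bound.}
We have $\Unf(\hg)\le2\max_{k,s}|a_{k,s}-b_k|$, and inactive groups contribute zero to the maximum. Take $\kappa=3\Lambda$, so that $(m\beta)^{1/\kappa}\le e$. Let $n_*>0$. On the event that all active groups have $n_s+1\ge n_*$, Lemma~\ref{lem:rank}(b) and $\sum_kb_k=\beta$ give
\[
\E[\Unf(\hg)\mid\Fcal]\le2\Big(\sum_{k,s}\E\big[|a_{k,s}-b_k|^\kappa\mid\Fcal\big]\Big)^{1/\kappa}\le C\sqrt{\Lambda/n_*}.
\]
If $\eps>0$, this event always holds with $n_*=\eps\nu/m$.

With $n_*=\nu\pi_{\min}/2$, it fails with probability at most $me^{-\nu\pi_{\min}/8}$. If $\nu\pi_{\min}\ge16\Lambda$, this is at most $e^{-\nu\pi_{\min}/16}\le4(\nu\pi_{\min})^{-1/2}$. If $\nu\pi_{\min}<16\Lambda$, then $1\le4\sqrt{\Lambda/(\nu\pi_{\min})}$. As $\Unf\le1$, in both cases $\E\,\Unf(\hg)\le C\sqrt{\Lambda/(\nu\pi_{\min})}$. The better of the two choices of $n_*$ gives \eqref{eq:up-fair}.

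\paragraph*{Risk bound.}
Let $g^\circ$ be feasible with $R(g^\circ)=R^*$. If $\eta=1$, then $R(\hg)-R^*\le\E\sum_kp_kg^\circ_k\le\beta\wedge1\le\eps_N$, and we are done. Assume now that $\eta(\beta\wedge1)=\eps_N$.

Write $\ell_s=\ell^w_s$, $\rho=\rho^w$ and $L(g)=\sum_{k,s}\pi_s\E_s[w_k(1-g_k)]$. A scalar added to a vector is added to each coordinate. We need two inequalities. First, for $d>0$ we have $(y-d)_+\le y^2/(4d)$, and hence
\begin{equation}\label{eq:shift}
(x-v-d)_+\le(x'-v)_++\frac{(x-x')^2}{4d}\qquad(x,x',v\in\mathbb R).
\end{equation}
Second, $\ell_s$ is convex with values in $[0,1]$. For $v\in\Bcal$,
\[
\ell_s(0)-\ell_s(v)=\sum_k\int_0^1\min\{\Prob_s(w_k>u),v_k\}\,du\le\beta\wedge1,
\]
and so
\begin{equation}\label{eq:scale}
\ell_s((1-\eta)v)\le\ell_s(v)+\eps_N .
\end{equation}
The same holds for $\widehat\ell_s$. Put $d=\eta\beta/(2K)$ and $b^-=(1-\eta)\widehat b+d$, so that $b=b^-+d$.

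\emph{Calibration error.} Under $\Prob_s$, the empirical frequency of $\{w_k>u\}$ among $n$ points has variance at most $\Prob_s(w_k>u)/n$. Moreover,
\begin{equation}\label{eq:mass}
\sum_k\int_0^1\Prob_s(w_k>u)\,du\le1 .
\end{equation}
By Lemma~\ref{lem:rank}(d) and \eqref{eq:shift}, an active group therefore contributes at most $\pi_s\big(\ell_s(b^-)+\frac1{4d(n_s+1)}\big)$ to $\E[L(\hg)\mid\Fcal]$. An inactive group contributes at most $\pi_s$. By Markov's inequality, $s$ is inactive with probability at most $(\eps\nu/m)\E(n_s+1)^{-1}\le\eps/(m\pi_s)$. Thus
\begin{equation}\label{eq:calib}
\E L(\hg)\le\E\rho(b^-)+\frac m{4d\nu}+\eps .
\end{equation}

\emph{Allocation error.} Let $b^\circ$ minimize $\rho$ on $\Bcal$, and put $\widetilde\rho=\sum_s\widehat\pi_s\ell_s$. With $\widehat\Prob_s$ the empirical laws of Step~2, let
\[
W=\sum_{s:N_s>0}\widehat\pi_s\sum_k\int_0^1\big(\widehat\Prob_s(w_k>u)-\Prob_s(w_k>u)\big)^2du .
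\]
Conditioning on $(N_s)_s$ and using \eqref{eq:mass} gives $\E W\le m/\nu$. The vector $(1-\eta)b^\circ+2d$ belongs to $\Bcal$. By \eqref{eq:shift}, \eqref{eq:scale} and the optimality of $\widehat b$,
\begin{align*}
\widetilde\rho(b^-)&\le\widehat\rho\big((1-\eta)\widehat b\big)+\frac W{4d}\le\widehat\rho(\widehat b)+\eps_N+\frac W{4d}\le\widehat\rho\big((1-\eta)b^\circ+2d\big)+\eps_N+\frac W{4d}\\
&\le\widetilde\rho\big((1-\eta)b^\circ\big)+\eps_N+\frac{3W}{8d}\le\widetilde\rho(b^\circ)+2\eps_N+\frac{3W}{8d}.
\end{align*}
Since $0\le\ell_s\le1$, the difference $\rho(b^-)-\rho(b^\circ)$ exceeds $\widetilde\rho(b^-)-\widetilde\rho(b^\circ)$ by at most $\sum_s|\widehat\pi_s-\pi_s|$, whose mean is at most $\sqrt{m/\nu}$. Proposition~\ref{prop:alloc} gives $\rho(b^\circ)\le L(g^\circ)$. Together with \eqref{eq:calib}, we obtain
\[
\E L(\hg)-L(g^\circ)\le2\eps_N+\frac{5m}{8d\nu}+\sqrt{\frac m\nu}+\eps\le\Big(2+\frac{15}4+\sqrt3\Big)\eps_N+\eps\le8\eps_N+\eps .
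\]
Here we used $Km/(\eta\beta N)=\eps_N$ and $K\ge\beta\vee1$.

\emph{From $w$ to $p$.} Let $\bar g$ be the pointwise mean of $\hg$ over the sample. Then $\T(\bar g)=\beta$, $L(\bar g)=\E L(\hg)$, and
\[
\E R(\hg)-R^*=L(\bar g)-L(g^\circ)+\E\sum_k(q_k-w_k)(g_k^\circ-\bar g_k)+\E\sum_k(p_k-q_k)(g^\circ_k-\bar g_k).
\]
Since $0\le q_k-w_k\le\eps/\beta$, the first sum contributes at most $(\eps/\beta)\T(g^\circ)\le\eps$. The second contributes at most $\err(q)$, because $|g_k^\circ-\bar g_k|\le1$ and $\E\sum_k|g^\circ_k-\bar g_k|\le2\beta$. This proves \eqref{eq:up-risk}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Put $\alpha=\beta-1$, so that $\alpha\ge1$ and $\beta\le2\alpha\le K-2$. Each construction is a finite family of distributions on a finite covariate space. The members share the same $(\pi_s)_s$, with $\pi_{\min}\ge\pi_0$, and the same $p$. For an integer $r\in[2\alpha,K-1]$ and $h=1/(8r)$, we take
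\[
p_k(x,s)=hz_k(x)\quad(k<K),\qquad p_K=1-\sum_{k<K}p_k ,
\]
where $z_k(x)\in\{0,1,2\}$ and at most $r$ of the $z_k(x)$ are nonzero. Thus $p_K\ge3/4$. Each member will have a certificate with $\lambda=h$, $t_{K,s}=h$ and $g_K^*=1$, which leaves a budget $\alpha$ for the labels $k<K$. Note that $\lambda\beta\le1/8$. Let $D(g)$ be the part of the sum \eqref{eq:Phi} over the pinned pairs of this certificate.

These distributions do not satisfy Assumption~\ref{ass:cont}. The next lemma shows that we may use them nonetheless.

\begin{lemma}[Reduction to finite models]\label{lem:transfer}
Consider such a family and a procedure satisfying {\rm(A)}. There is a procedure, based on $N$ copies of $(X,S)$, with the following properties on every member of the family: $\E D(\hg)\le2\eps$, and $\E\,\Unf(\hg)$ and $\E|\T(\hg)-\beta|$ are at most their suprema over $\Pcal(\pi_0)$ for the original procedure. If all the certificates have $t\equiv h$, the same holds under {\rm(B)}.
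\end{lemma}

\begin{proof}
Append to $X$ an independent vector $V$, uniform on the probability simplex of $\mathbb R^K$. Replace $p$ by $p^\zeta=(1-\zeta)p+\zeta V$, where $\zeta\in(0,1)$. After a Borel identification of the enlarged covariate space with $\X$, each perturbed member lies in $\Pcal(\pi_0)$. Its observations, labels included, can be simulated from those of $(X,S)$ without knowing the member. Run the original procedure on them to obtain $g$, and let $\hg$ be the average of $g$ over the argument $V$.

The classifiers $g$ and $\hg$ have the same rates $a_{k,s}$, hence the same size and unfairness. As $\|p^\zeta-p\|_1\le2\zeta$, their risks differ by at most $2\zeta$. The optimal risks $R^*$ of the two models also differ by at most $2\zeta$, since averaging over $V$ preserves feasibility. Their dual objectives differ by at most $2\zeta$ on all of $\Delta$.

Every minimizer of the perturbed dual objective thus minimizes $H$ up to $4\zeta$. By continuity and coercivity, its distance to the nearest minimizer $(\lambda',t')$ of $H$ tends to $0$ with $\zeta$. By Proposition~\ref{prop:cert}, the perturbed excess risk of $g$ is therefore at least
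\[
\Phi_{t'}(\hg)-o(1)\ge D(\hg)-o(1)\qquad(\zeta\to0),
\]
uniformly in $g$. The family is finite, so one small $\zeta$ works for all members under (A).

If $t\equiv h$, then $D(\hg)\le\Phi_t(\hg)=R(\hg)-R^*+h(\T(\hg)-\beta)$. Under (B), this has mean at most $\eps+4\zeta+\eps/8$, which is at most $2\eps$ for small $\zeta$.
\end{proof}

In each proof below, $\hg$ denotes the procedure supplied by Lemma~\ref{lem:transfer}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $\pi_s=1/m$, $r=\lceil2\alpha\rceil$ and $\theta=\alpha/r\in[1/3,1/2]$. Choose $J=\lfloor(K-1)/r\rfloor$ disjoint blocks $B_1,\dots,B_J\subset[K-1]$ of $r$ labels each. Since $r\le2\beta-1$ and $K\ge2\beta$, we have $J\ge(K-1)/(2r)\ge K/(4\beta)$.

Form $\lfloor m/2\rfloor$ disjoint pairs of groups. The family is indexed by the arrays $\sigma=(\sigma_{j,s})$ such that $\sigma_{j,s}=-\sigma_{j,s'}\in\{-1,1\}$ for each pair $\{s,s'\}$, and $\sigma_{j,s}=0$ if $s$ is unpaired. Let $X=(I,Z)$, with $I$ uniform on $[J]$ and independent of $S$. Given $I=j$ and $S=s$, let $Z$ equal $2,1,0$ with respective probabilities
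\[
\theta-\tfrac\delta2+\sigma_{j,s}\delta,\qquad\delta,\qquad1-\theta-\tfrac\delta2-\sigma_{j,s}\delta,\qquad\text{where}\quad\delta=\tfrac1{12}\min\big\{1,\sqrt{mJ/N}\big\}.
\]
The first probability is at least $5/24$ and the last is at least $3/8$. Set $z_k=Z\ind{k\in B_I}$.

\emph{Certificate.} For $k\in B_j$, put $t_{k,s}=(1+\sigma_{j,s})h$, and let $g_k^*=0$ when $I\ne j$. Given $I=j$ and $S=s$, let $g^*_k$ select a conditional mass $\theta$ in decreasing order of $Z$. It is then strictly between $0$ and $1$ at $Z=1+\sigma_{j,s}$, so $(k,s)$ is pinned. For the other labels $k<K$, put $t_{k,s}=h$ and $g_k^*=0$. The pairing ensures that $\sum_s\pi_st_{k,s}=h$. Every label in a block has rate $\theta/J$ in every group. Hence $g^*$ is fair, with size $1+r\theta=\beta$.

\emph{Testing.} Let $y_{j,s}$ be the mean of $\hg_k((j,1),s)$ over $k\in B_j$. Keeping only the points with $Z=1$,
\[
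D(\hg)\ge\frac{\delta}{8mJ}\sum_j\sum_{s\text{ paired}}\big(y_{j,s}\ind{\sigma_{j,s}=1}+(1-y_{j,s})\ind{\sigma_{j,s}=-1}\big).
\]
Reversing the signs of one pair in one block changes the law of $(X,S)$ by a $\chi^2$ divergence of at most
\[
\frac2{mJ}(2\delta)^2\Big(\frac{24}5+\frac83\Big)\le\frac{60\delta^2}{mJ}.
\]
By \eqref{eq:pinsker}, the two laws of the sample are within $1/2$ in total variation. Under a uniform prior on $\sigma$, each summand above thus has mean at least $1/4$. At least $2m/3$ groups are paired, so
\[
2\eps\ge\frac\delta{48}\ge\frac1{576}\min\Big\{1,\frac{\eps_N}2\Big\}.
\]
As $\eps\le1/1600$, this forces $\eps\ge\eps_N/2304$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We force an accurate classifier to output large sets on an event whose probability is uncertain. Take $\pi_s=1/m$ and
\[
r=\min\Big\{K-1,\Big\lfloor\frac\alpha{512\eps}\Big\rfloor\Big\},\qquad\theta=\frac\alpha r,\qquad\delta=\min\Big\{\frac12,\frac1{\sqrt{8N\theta}}\Big\}.
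\]
Since $\alpha/(512\eps)\ge3\alpha\ge2\alpha+1$, we have $r\ge2\alpha\ge2$ and $512\eps\le\theta\le1/2$.

Let $X=(B,Z)$, where $B$ is a uniform $r$-subset of $[K-1]$ and $B,Z,S$ are independent. Set $z_k=Z\ind{k\in B}$. There are two members $P_0,P_1$, given by
\[
P_i(Z=2)=\theta(1+i\delta)/2,\qquad P_i(Z=1)=\theta,
\]
with the remaining mass on $Z=0$. Note that $P_0(Z=0)\ge1/4\ge\theta/2$. A certificate for $P_i$ is $t\equiv h$ with
\[
g_k^*=\ind{k\in B}\big(\ind{Z=2}+\tfrac{1-i\delta}2\ind{Z=1}\big),\qquad k<K .
\]
All pairs $(k,s)$ with $k<K$ are pinned.

Let $y_z$ be the mean of $\sum_{k<K}\hg_k((B,z),S)$ over $(B,S)$. Under $P_0$,
\[
D(\hg)\ge\frac{h\theta}2\big((r-y_2)_++y_0\big).
\]
Off the event $G=\{y_2-y_0\ge3r/4\}$, this is at least $\theta/64$. Hence $P_0(G^c)\le128\eps/\theta\le1/4$.

Write $\T_i$ for the expected size under $P_i$. Label $K$ changes the difference between the mean sizes at $Z=2$ and $Z=0$ by at most $1$. On $G$, therefore,
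\[
\T_1(\hg)-\T_0(\hg)\ge\frac{\theta\delta}2\Big(\frac{3r}4-1\Big)\ge\frac{\alpha\delta}8 .
\]
Thus $G\subset A_0\cup A_1$, where $A_i=\{|\T_i(\hg)-\beta|\ge\alpha\delta/16\}$.

We have $\chi^2(P_1\|P_0)\le(\theta\delta/2)^2\cdot4/\theta=\theta\delta^2$. By \eqref{eq:pinsker}, the laws of the sample are within $1/4$ in total variation. It follows that $P_0(A_0)+P_1(A_1)\ge P_0(G)-1/4\ge1/2$. Under one of the two members, the expected size error is then at least
\[
\frac{\alpha\delta}{64}=\frac1{64}\min\Big\{\frac\alpha2,\sqrt{\frac{\alpha r}{8N}}\Big\}.
\]
We conclude using $\alpha\ge\beta/2$ and $r\ge c\min\{K,\beta/\eps\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Put $\bar\pi=\max\{\pi_0,1600\eps/m\}\le1/m$. Groups $2,\dots,m$ have mass $\bar\pi$ each, and group $1$ has the remaining mass. Take $r=\lceil2\alpha\rceil$, $\theta=\alpha/r\in[1/3,1/2]$, $\Jcal=[r]\times\{2,\dots,m\}$ and
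\[
\delta=\min\left\{\frac1{16},\sqrt{\frac{\log(1+|\Jcal|/4)}{43N\bar\pi}}\right\}.
\]
The members $P_\sigma$ are indexed by $\sigma\in\{-1,1\}^{\Jcal}$, and we set $\sigma_{k,1}=0$. Given $S=s$, the vector $X=(Z_1,\dots,Z_r)$ has independent coordinates, and $Z_k$ equals $2,1,0$ with respective probabilities
\[
\tfrac14+\sigma_{k,s}\delta,\qquad\tfrac12,\qquad\tfrac14-\sigma_{k,s}\delta .
\]
Set $z_k=Z_k$ for $k\le r$, and $z_k=0$ for $r<k<K$.

For the certificate take $t\equiv h$, and $g_k^*=0$ for $r<k<K$. For $k\le r$, let $g_k^*$ equal $1$ if $Z_k=2$, $0$ if $Z_k=0$, and $2(\theta-\frac14-\sigma_{k,s}\delta)\in(0,1)$ if $Z_k=1$. Each such label has rate $\theta$ in every group, and all pairs in $\Jcal$ are pinned.

\emph{Accuracy forces sensitivity.} For $(k,s)\in\Jcal$ and a fixed classifier $g$, define under $P_\sigma$
\[
\xi_{k,s}(g,\sigma)=\E_s[g_k\mid Z_k=2]-\E_s[g_k\mid Z_k=0]\le1 .
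\]
Both conditioning events have probability at least $3/16$, and $(m-1)\bar\pi\ge800\eps$. Hence
\[
D(g)\ge\frac{3h\bar\pi}{16}\sum_{i\in\Jcal}\big(1-\xi_i(g,\sigma)\big)\ge\frac{16\eps}{|\Jcal|}\sum_{i\in\Jcal}\big(1-\xi_i(g,\sigma)\big).
\]
Draw $\sigma$ uniformly, draw the sample from $P_\sigma^{\otimes N}$, and draw $I$ uniformly in $\Jcal$, independently of everything else. Then $\E[1-\xi_I(\hg,\sigma)]\le1/8$. So $\xi_I(\hg,\sigma)\ge1/2$ with probability at least $3/4$.

\emph{Sensitivity forces unfairness.} Write $\sigma^i$ for $\sigma$ with coordinate $i$ reversed, and $\Unf_\sigma$ for the unfairness under $P_\sigma$. Let $I=(k,s)$ and keep $\hg$ fixed. Passing from $P_\sigma$ to $P_{\sigma^I}$ changes $a_{k,s}(\hg)$ by $\pm2\delta\,\xi_I(\hg,\sigma)$ and leaves $a_{k,1}(\hg)$ unchanged. Thus $\Unf_\sigma(\hg)+\Unf_{\sigma^I}(\hg)\ge2\delta\,\xi_I(\hg,\sigma)$, and
\begin{equation}\label{eq:either}
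\Prob\big(\Unf_\sigma(\hg)\ge\delta/2\big)+\Prob\big(\Unf_{\sigma^I}(\hg)\ge\delta/2\big)\ge3/4 .
\end{equation}

\emph{One random reversal is hard to detect.} The vector $\sigma^I$ is uniform. Given $\sigma^I=\omega$, the sample has law $Q_\omega=|\Jcal|^{-1}\sum_iP_{\omega^i}^{\otimes N}$. Let $f_i=dP_{\omega^i}/dP_\omega$. Under $P_\omega$ and given $S$, the $f_i$ are independent with mean one. Hence $\E_\omega f_if_{i'}=1$ for $i\ne i'$. Also
\[
\E_\omega f_i^2\le1+\bar\pi(2\delta)^2\cdot\tfrac{32}3\le1+43\bar\pi\delta^2 .
\]
Consequently,
\[
\chi^2\big(Q_\omega\,\|\,P_\omega^{\otimes N}\big)=\frac1{|\Jcal|^2}\sum_{i,i'}(\E_\omega f_if_{i'})^N-1\le\frac{e^{43N\bar\pi\delta^2}-1}{|\Jcal|}\le\frac14 .
\]
The laws of $(\sigma^I,\hg)$ and $(\sigma,\hg)$ are therefore within $1/4$ in total variation, and the two probabilities in \eqref{eq:either} differ by at most $1/4$. So $\Prob(\Unf_\sigma(\hg)\ge\delta/2)\ge1/4$, and some member has expected unfairness at least $\delta/8$.

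Finally, $|\Jcal|\ge m\beta/2$, so $\log(1+|\Jcal|/4)\ge\frac18\log(1+m\beta)\ge\Lambda/16$. Together with $\bar\pi\le1600\max\{\pi_0,\eps/m\}$, this gives the claimed bound.
\end{proof}

\end{document}
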